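# Designed coherence versus size for sensing matrices from function fields over a fixed finite field

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function field over $\mathbb F_Q$, a set of $N$ rational places, and a divisor $G$ yield an $m\times n$ sensing matrix with coherence at most $\deg G/N$. We call this bound the designed coherence. Fix a prime $p$ and $0<\alpha<1$, and let $Q$ be a large power of $p$. We study arbitrarily large matrices over $\mathbb F_Q$ with designed coherence at most $Q^{\alpha-1}$. For $\alpha\ge 1/3$, we determine the least limiting value of $m/\log_Q n$ up to a constant factor. We do the same for every $\alpha$ among divisors satisfying a classicality condition. For unrestricted divisors, we prove a lower bound of order $Q^{\log_2(1/\alpha)}$, so no fixed power of $Q$ suffices as $\alpha\to0$. All constants depend only on $p$ and $\alpha$. The lower bounds use Frobenius twists and sums of dilates, and the examples are function fields defined by iterated linearized polynomials.

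## 1 Introduction

Compressed sensing calls for an $m\times n$ real matrix $\Phi$, with $m$ much smaller than $n$, such that every sparse vector $\mathbf x$ can be recovered from $\Phi\mathbf x$. Small coherence is a sufficient condition. If the columns are unit vectors whose pairwise inner products are at most $\mu$ in absolute value, then $\Phi$ has the restricted isometry property of every order less than $1+1/\mu$ [4].

Extending work of DeVore [6], Li, Gao, Ge, and Zhang [8] obtain such matrices from function fields. Consider a *triple* $(F,\mathcal P,G)$ consisting of a function field $F/\mathbb F_Q$, a set $\mathcal P$ of $N$ rational places, and a divisor $G$ of degree less than $N$ whose support avoids $\mathcal P$. The associated matrix has rows indexed by $(P,a)\in\mathcal P\times\mathbb F_Q$ and columns indexed by $f\in\mathcal L(G)$. An entry is $N^{-1/2}$ if $f(P)=a$ and $0$ otherwise. Thus
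$$m=QN,\qquad n=Q^{\ell(G)},$$
and the coherence is at most the *designed coherence* $\deg G/N$.

Matthews and Peachey [9] apply this construction to function fields defined by linearized polynomials. Over $\mathbb F_{q^r}$, their norm-trace matrices have $q^{3r-1}$ rows. With divisors of degree below the genus, they reach designed coherence of order $q^{1-r}$, which for large $r$ is close to $1/Q$. A larger norm-trace matrix, however, needs a larger field. We ask what can be achieved by arbitrary function fields, of arbitrarily large genus, when the constant field and the designed coherence are held fixed.

**Definition 1.1.** *Let $Q$ be a power of a prime $p$ and $0<\mu<1$. Let $R_Q(\mu)$ be the supremum of the limits of the rate $\ell(G)/N$ along sequences of triples over $\mathbb F_Q$ with $\deg G\le\mu N$ and $N\to\infty$.*

*Call $G$ $\mu$-classical if $\mathcal L(G)$ spans $F$ over the subfield $F^b$ of $b$-th powers, for every power $b\le1/\mu$ of $p$. Define $R^{\rm cl}_Q(\mu)$ in the same way using only $\mu$-classical divisors, with value $0$ if there is no such sequence.*

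The least limiting value of $m/\log_Q n$ is then $Q/R_Q(\mu)$. Functions with $b$ consecutive valuations at a place are independent over $F^b$. Hence $G$ is $\mu$-classical whenever its first $\lfloor1/\mu\rfloor$ orders, in the sense of Stöhr and Voloch [12], are $0,1,2,\dots$.

The Riemann-Roch Theorem gives $R_Q(\mu)\ge\mu-1/A(Q)$, where $A(Q)$ is Ihara's constant [13]. Since $A(Q)\le\sqrt Q-1$ [14], this says nothing for $\mu\le Q^{-1/2}$. Ben-Aroya and Ta-Shma [2] study divisors of degree below the genus and, following Voloch, limit their performance by combining the bounds of Castelnuovo and Weil. In our notation, that argument gives $R_Q(\mu)=O(\sqrt Q\,\mu^2)$. We know of no better published estimates in this range.

To state our result, set
$$\psi(\alpha)=\sum_{i\ge1}\max\{1-i\alpha,0\},\qquad \psi_2(\alpha)=\sum_{j\ge0}\max\{1-2^j\alpha,0\}.$$

**Theorem 1.2.** *Fix a prime $p$ and $0<\alpha<1$. There are constants $c,C>0$ such that for every sufficiently large power $Q$ of $p$, with $\mu=Q^{\alpha-1}$,*
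$$c\,Q^{-\psi(\alpha)}\le R_Q(\mu)\le C\,Q^{-\psi_2(\alpha)}
\qquad\text{and}\qquad
c\,Q^{-\psi(\alpha)}\le R^{\rm cl}_Q(\mu)\le C\,Q^{-\psi(\alpha)}.$$

The two exponents agree for $\alpha\ge1/3$. In particular, $R_Q(\mu)$ has order exactly $Q\mu^3$ for $1/3\le\alpha\le1/2$. The exponent obtained from [2] is $3/2-2\alpha$. The exponent $\psi_2(\alpha)$ is larger for every $\alpha<1/2$, and it is unbounded as $\alpha\to0$.

Several ingredients come from earlier work. Moving a Frobenius power from one factor of a product to the other, as in Lemma 2.1, is the device in Bombieri's version of Stepanov's method [3]. Lemma 2.2 rests on an elementary form of the estimate for sums of dilates; see Bukh [5] for the general theorem. Our function fields are variants of the Drinfeld modular towers of Bassa, Beelen, Garcia, and Stichtenoth [1] and Gekeler [7]. Pink [10] counts Drinfeld cusp forms of small weight on the full moduli space. We need such a count on a subvariety, and we obtain it from the Frobenius trace map, a standard tool for adjoint linear systems (see [11]).

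Section 2 proves the upper bounds on $\ell(G)$, and Section 3 constructs the function fields. Section 4 deduces Theorem 1.2 and compares it with the norm-trace matrices. Section 5 records what remains open.

**Notation.** Throughout, $k=\mathbb F_Q$. In Sections 2 and 3, $q$ is a power of $p$ with $1<q<Q$, and $r\ge2$ is defined by
$$q^{r-1}<Q\le q^r .$$
We do not assume that $Q$ is a power of $q$. For $k$-subspaces $U,V\subseteq F$, the span of all products $fg$ with $f\in U$ and $g\in V$ is $UV$. If $b$ is a power of $p$, then $U^{(b)}=\{f^b:f\in U\}$, which is a $k$-space of the same dimension as $U$. Evaluation at $\mathcal P$ is written $\operatorname{ev}$. The divisor and pole divisor of $x$ are $(x)$ and $(x)_\infty$. The symbol $\lfloor\cdot\rfloor$ applied to a divisor with rational coefficients rounds each coefficient down.

## 2 Upper bounds for the dimensions of Riemann-Roch spaces

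We multiply $\mathcal L(G)$ by Frobenius twists of itself and show that each multiplication enlarges its image in $k^N$ by a large factor. Since $k^N$ has dimension $N$, the original space must be small.

**Lemma 2.1.** *Let $(F,\mathcal P,G)$ be a triple, and let $U\subseteq\mathcal L(eG)$ and $V\subseteq\mathcal L(e'G)$. Suppose $bc=Q$ and $(be+e')\deg G<N$. Then*
$$\dim\operatorname{ev}(UV^{(c)})=\dim (U^{(b)}V).$$

*Proof.* Raising coordinates to the $b$-th power is a semilinear bijection of $k^N$ which sends $\operatorname{ev}(fg^c)$ to $\operatorname{ev}(f^bg)$. Hence $\operatorname{ev}(UV^{(c)})$ and $\operatorname{ev}(U^{(b)}V)$ have the same dimension. The degree condition makes evaluation injective on $U^{(b)}V\subseteq\mathcal L((be+e')G)$. □

**Lemma 2.2.** *Suppose $F$ has a rational place $P$, and let $0\ne U\subseteq\mathcal L(G')$. Let $b>1$ be a power of $p$, and let $h\ge1$ be an integer with $b^h>\deg G'$. Then*
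$$\dim (U^{(b)}U)\ge(\dim U)^{1+1/h}.$$

*Proof.* Let $X=\{v_P(f):0\ne f\in U\}$. Then $|X|=\dim U$, and $X$ lies among $\deg G'+1\le b^h$ consecutive integers. Every element of $X+bX=\{x''+bx':x',x''\in X\}$ is the valuation of a function in $U^{(b)}U$. So it suffices to bound $|X+bX|$ from below.

Let $\nu(c)$ be the largest number of elements of $X$ among $c$ consecutive integers. A greedy choice from left to right gives a set $X'\subseteq X$ of at least $|X|/\nu(c)$ elements at mutual distance at least $c$. Let $X''\subseteq X$ consist of $\nu(bc)$ elements among $bc$ consecutive integers. The sums $x''+bx'$ with $x'\in X'$ and $x''\in X''$ are distinct. Therefore
$$|X+bX|\ge|X|\,\frac{\nu(bc)}{\nu(c)}.$$
Multiply these inequalities for $c=1,b,\dots,b^{h-1}$. Since $\nu(1)=1$ and $\nu(b^h)=|X|$, we obtain $|X+bX|^h\ge|X|^{h+1}$. □

**Theorem 2.3.** *Let $I$ be the set of powers of $2$ less than $r$, including $1$. Let $(F,\mathcal P,G)$ be a triple with $N\ge2$, $\ell(G)\ge1$, and $\deg G\le\frac{q-1}{2Q}N$. Put $h_i=\lceil\log N/\log(Q/q^i)\rceil$. Then*
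$$\ell(G)\prod_{i\in I}\ell(G)^{1/h_i}\le N. \tag{1}$$
*Consequently, $R_Q(\mu)\le\prod_{i\in I}q^i/Q$ whenever $\mu\le\frac{q-1}{2Q}$.*

*Proof.* Put $U_1=\mathcal L(G)$ and $U_{2i}=U_iU_i^{(q^i)}$ for $i\in I$. By induction, $U_i\subseteq\mathcal L(e_iG)$, where $e_i=(q^i-1)/(q-1)$. For $i\in I$ and $b=Q/q^i$ we have
$$(b+1)e_i<\frac{2Q}{q-1},\qquad\text{so}\qquad (b+1)e_i\deg G<N\le b^{h_i}.$$
Lemmas 2.1 and 2.2 now give
$$\dim U_{2i}\ \ge\ \dim\operatorname{ev}(U_{2i})\ =\ \dim(U_i^{(b)}U_i)\ \ge\ \ell(G)^{1/h_i}\dim U_i,$$
where we used $\dim U_i\ge\ell(G)$. At the last step $\dim\operatorname{ev}(U_{2i})\le N$, which proves (1).

Now suppose $N\to\infty$ and $\ell(G)/N\to R>0$. Then $\log\ell(G)=\log N+O(1)$, so $\ell(G)^{1/h_i}\to Q/q^i$. Thus (1) gives $R\le\prod_{i\in I}q^i/Q$. □

Under a classicality hypothesis, we can add the twists one at a time instead of doubling their number.

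**Theorem 2.4.** *Let $(F,\mathcal P,G)$ be a triple with $\deg G\le\frac{q-1}{2Q}N$. If $\mathcal L(G)$ spans $F$ over $F^{Q/q}$, then*
$$\frac{\ell(G)}{N}\le\prod_{i=1}^{r-1}\frac{q^i}{Q}.$$

*Proof.* Put $V=V_1=\mathcal L(G)$ and $V_{i+1}=V_iV^{(q^i)}$, so that $V_i\subseteq\mathcal L(e_iG)$ with $e_i$ as above. Let $1\le i<r$ and $b=Q/q^i$. Since $be_i+1<2Q/(q-1)$, Lemma 2.1 gives
$$\dim\operatorname{ev}(V_{i+1})=\dim(V_i^{(b)}V).$$
The space $V$ contains a basis $f_1,\dots,f_b$ of $F$ over $F^b$, and the sum of the spaces $f_jV_i^{(b)}$ is direct. Hence $\dim\operatorname{ev}(V_{i+1})\ge b\dim V_i$. Combining these inequalities with $\dim\operatorname{ev}(V_r)\le N$ proves the result. □

## 3 Function fields defined by iterated linearized polynomials

The next theorem shows that Theorem 2.4 is sharp, up to factors depending only on $r$ in the degree and the dimension.

**Theorem 3.1.** *There are function fields $F/\mathbb F_Q$ with sets $\mathcal P$ of $N$ rational places, $N$ arbitrarily large, and divisors $G$ supported outside $\mathcal P$, such that $\mathcal L(G)$ spans $F$ over $F^{Q/q}$ and*
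$$\frac{\deg G}{N}\le\frac{2r+1}{Q/q-1},\qquad
\frac{\ell(G)}{N}\ge\frac{1}{(r-1)!\,(r+1)^{r-2}}\prod_{i=1}^{r-1}\frac{q^i}{Q}.$$

Let $s$ be any of the infinitely many positive integers for which $Q^s$ is a power of $q$. For $\mathbf a=(a_0,\dots,a_{r-1})$, set
$$\varphi_{\mathbf a}(Y)=\sum_{i=0}^{r-1}a_iY^{Q/q^i},\qquad L_{\mathbf a}(Y)=Y-\varphi_{\mathbf a}^{\circ s}(Y),$$
where $\circ s$ denotes $s$-fold composition. Every exponent in $L_{\mathbf a}$ is a power of $q$, and $L_{\mathbf a}'=1$. If $a_0\neq0$, the roots of $L_{\mathbf a}$ therefore form an $\mathbb F_q$-space of size $Q^s$, which $\varphi_{\mathbf a}$ permutes. For the rest of this section, put
$$b=Q/q,\qquad B=b^s,\qquad w_i=Q/q^i-1,\qquad w=w_0+\dots+w_{r-1}.$$

Taking $\mathbf a=(x,1-x,0,\dots,0)$ gives
$$\varphi(Y)=xY^Q+(1-x)Y^{Q/q},\qquad L(Y)=Y-\varphi^{\circ s}(Y).$$
Let $E$ be the splitting field of $L$ over $k(x)$. At $x=1$, the polynomial $L$ reduces to $Y-Y^{Q^s}$, so this place is unramified in $E$. At any place above it, the Frobenius automorphism sends a root $\lambda$ to the unique root congruent to $\lambda^Q$, namely $\varphi(\lambda)$. So all these places have the same Frobenius automorphism $\sigma$, which is central and has order $s$.

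Let $F$ be the fixed field of $\sigma$. The place $x=1$ splits completely in $F$, so $k$ is the full constant field of $F$. Let $\mathcal P$ be the set of the $N=[F:k(x)]$ places above $x=1$. Define
$$G_0=\left\lfloor\frac q{q-1}(x)+\frac{2r}{w_1}(x)_\infty\right\rfloor,\qquad
H=\left\lfloor\frac1{w_1}(x)_\infty\right\rfloor,\qquad G=G_0+H.$$

We begin with the ramification at $a_0=0$.

**Lemma 3.2.** *Let $K$ be a field of characteristic $p$, complete under a discrete valuation $v$ with value group $\mathbb Z$, with separably closed residue field. Suppose $v(a_0)=1$, $v(a_1)=0$, and $v(a_i)\ge0$ for all $i$.*

1. *The set $\mathcal B$ of integral roots of $L_{\mathbf a}$ lies in $K$. It has $B$ elements, with distinct residues.*
2. *There is a root $y$ with $v(\varphi_{\mathbf a}^{\circ j}(y))=-b^j/((q-1)B)$ for $0\le j<s$.*
3. *The splitting field of $L_{\mathbf a}$ is $K(y)$. It is totally ramified of degree $(q-1)B$, with prime element $1/y$ and different exponent $qB-2$.*

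*Proof.* The reduction of $L_{\mathbf a}$ is separable of degree $B$, so Hensel's Lemma gives the first statement.

Put $\theta=1/((q-1)B)$, choose $\pi$ in an extension of $K$ with $v(\pi)=\theta$, and set $g_j(Z)=\pi^{b^j}\varphi_{\mathbf a}^{\circ j}(Z/\pi)$. Then $g_0=Z$ and
$$g_{j+1}=\sum_i a_i\,\pi^{\,b^{j+1}-b^jQ/q^i}\,g_j^{\,Q/q^i}.$$
In this sum the coefficient is a unit for $i=1$, has positive valuation for $i\ge2$, and has valuation $1-b^{j+1-s}$ for $i=0$. By induction, $g_0,\dots,g_s$ have integral coefficients, and $g_j$ reduces to a nonzero multiple of $Z^{b^j}$ for $j<s$. Also $g_s$ reduces to $c_1Z^B+c_2Z^{qB}$ with $c_1c_2\ne0$.

Since $\pi^BL_{\mathbf a}(Z/\pi)=\pi^{B-1}Z-g_s(Z)$, exactly $(q-1)B$ roots of $L_{\mathbf a}$ have valuation $-\theta$. Any such root $y$ satisfies the second statement. These roots are precisely the elements $cy+\beta$ with $c\in\mathbb F_q^*$ and $\beta\in\mathcal B$.

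The roots $\varphi_{\mathbf a}^{\circ j}(y)$, $0\le j<s$, have distinct negative valuations, so they are $\mathbb F_q$-independent modulo $\mathcal B$. Together with $\mathcal B$, they span all $q^sB=Q^s$ roots. Hence the splitting field is $K(y)$. Its degree is at most $(q-1)B$, because conjugates of $y$ have valuation $-\theta$. Its ramification index is at least $1/\theta=(q-1)B$. So it is totally ramified of that degree, with prime element $1/y$.

The different is generated by the product of $1/y-1/(cy+\beta)$ over all $(c,\beta)\ne(1,0)$. A factor has order $1$ if $c\ne1$ and order $2$ if $c=1$. The total is $(q-2)B+2(B-1)=qB-2$. □

To bound $\ell(G_0)$, we first let all the coefficients $a_i$ vary and then specialize.

Let $x_1,\dots,x_{r-1}$ be independent variables. Put $x_0=1-x_1-\dots-x_{r-1}$, $\mathbf x=(x_0,\dots,x_{r-1})$, and $O=k[\mathbf x,1/x_0]$. Let $\mathcal E_0$ be the splitting field of $L_{\mathbf x}$ over $k(\mathbf x)$. The leading coefficient and discriminant of $L_{\mathbf x}$ are units of $O$. Hence its roots generate the integral closure of $O$ in $\mathcal E_0$, and this ring is finite étale over $O$.

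At a prime above $(x_2,\dots,x_{r-1})$, the residue field is $E$, where $x=x_0$, and the decomposition group is $\operatorname{Gal}(E/k(x))$. So $\sigma$ lifts to a central automorphism of $\mathcal E_0$, which acts on the roots as $\varphi_{\mathbf x}$. Let $\mathcal F_0$ be its fixed field, let $D=[\mathcal F_0:k(\mathbf x)]$, and let $S_0$ be the integral closure of $O$ in $\mathcal F_0$. Since $S_0$ is étale and Galois over $O$,
$$S_0/(x_2,\dots,x_{r-1})\ \text{ embeds in a product of } D/N \text{ copies of } F. \tag{2}$$

Now let $t$ be a further variable, and set
$$a_i=x_it^{-w_i},\qquad A=k[a_0,\dots,a_{r-1}],\qquad \mathcal F=\mathcal F_0(t),\qquad S=S_0[t,1/t].$$
An element of $t^{-j}\mathcal F_0$ is called *homogeneous of weight $j$*. Thus $a_i$ has weight $w_i$.

The element $t$ is a root of $1-\sum a_iY^{w_i}$, so the $a_i$ are algebraically independent. This polynomial is irreducible, being linear in $a_0$ with coprime coefficients. It also divides $Y-\varphi_{\mathbf a}(Y)$, whose derivative is $1$. It follows that $S$ is finite étale over $A[1/a_0]$, of rank $w_0D$.

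The roots of $L_{\mathbf a}$ are $t$ times those of $L_{\mathbf x}$, so $\mathcal F$ lies in the splitting field of $L_{\mathbf a}$ over $k(\mathbf a)$. The $Q-1$ nonzero solutions of $\varphi_{\mathbf a}(\lambda)=\lambda$, which include $t$, are fixed by $\sigma$. They therefore lie in $\mathcal F$ and have weight $-1$. Their reciprocals are integral over $A$.

For $1\le i\le r-1$, let $A_i=k[a_0,\dots,a_i]$ and $S^{[i]}=S/(a_{i+1},\dots,a_{r-1})$. The graded ring $S^{[i]}$ is finite étale over $A_i[1/a_0]$, and in particular reduced. Define
$$M^{[i]}_j=\{f\in S^{[i]}\text{ homogeneous of weight }j:\ a_0^{\,q}f^{\,q-1}\text{ is integral over }A_i\}.$$
This is a $k$-space: after adjoining $z$ with $z^{q-1}=a_0$, the condition says that $z^qf$ is integral. Multiplication by $1/t$ embeds $M^{[i]}_j$ in $M^{[i]}_{j+1}$.

Put $\gamma=qw_0/(q-1)$. For $f$ of weight $j$, the element $a_0^qf^{q-1}$ has weight $(q-1)(j+\gamma)$. An integral element of negative weight is nilpotent, so $M^{[i]}_j=0$ when $j+\gamma<0$. Finally, put $j_0=r-w$. Summing a geometric series gives
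$$j_0+\gamma=2r-\frac{q-Q/q^{r-1}}{q-1}\le2r. \tag{3}$$

**Lemma 3.3.** $\displaystyle \dim M^{[r-1]}_{j_0}\ge\frac{D}{(r-1)!\,w_1\cdots w_{r-1}}.$

*Proof.* Let $T$ be the integral closure of $A$ in $\mathcal F$, so that $T[1/a_0]=S$. Let $T_j$ be its part of weight $j$. With $\operatorname{Tr}$ the trace to $k(\mathbf a)$, let
$$T^*=\{f\in\mathcal F:\operatorname{Tr}(fT)\subseteq A\}.$$
Then $T\subseteq T^*\subseteq S$, since $S$ is étale over $A[1/a_0]$.

Apply Lemma 3.2 over the completed strict henselization of $A$ at $(a_0)$. By transitivity of the different, at each prime of $T$ above $(a_0)$ the different has valuation less than $q/(q-1)$, where $v(a_0)=1$. So for $f\in T^*$, the element $a_0^qf^{q-1}$ is integral at every height one prime of the normal domain $T$, and it lies in $T$. Thus every element of $T^*$ of weight $j$ belongs to $M^{[r-1]}_j$.

Let $\kappa$ be a power of $Q$. Since $\mathcal F/k(\mathbf a)$ is separable, each $f\in\mathcal F$ has a unique expansion
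$$f=\sum_\beta f_\beta^{\,\kappa}\,\mathbf a^\beta,\qquad \beta\in\{0,\dots,\kappa-1\}^r.$$
Set $\Psi(f)=f_{(\kappa-1,\dots,\kappa-1)}$. The map $\Psi$ is $k$-linear, commutes with $\operatorname{Tr}$, preserves $A$, and satisfies $\Psi(g^\kappa f)=g\Psi(f)$. For $f\in T^*$ and $g\in T$, we get
$$\operatorname{Tr}(g\Psi(f))=\Psi(\operatorname{Tr}(g^\kappa f))\in A.$$
Hence $\Psi(T^*)\subseteq T^*$.

Every nonzero homogeneous element of $\mathcal F_0[t,1/t]$ is invertible, and this ring is free of rank $\kappa^r$ over its subring of $\kappa$-th powers. The $\kappa^r$ independent homogeneous elements $\mathbf a^\beta$ are therefore a graded basis. So if $f$ has weight $j$, then $\Psi(f)=0$ unless $\kappa\mid j+w$, and in that case $\Psi(f)$ has weight $(j+w)/\kappa-w$.

Next we find a second basis over $\mathcal F^\kappa$, built from elements of weight $1$. If $\varphi_{\mathbf a}(\lambda)=\lambda$, then
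$$d\lambda=\sum_i\lambda^{Q/q^i}da_i.$$
There are $Q$ such $\lambda$, while a nonzero polynomial $\sum c_iY^{Q/q^i}$ has at most $Q/p$ distinct roots. Hence these differentials span the differentials of $\mathcal F/k$. Choose $\lambda_1,\dots,\lambda_r$ with independent differentials, and put $u_i=1/\lambda_i\in T_1$. The monomials $\mathbf u^\beta$ with $\beta\in\{0,\dots,\kappa-1\}^r$ form a basis of $\mathcal F$ over $\mathcal F^\kappa$.

Consider the linear map $f\mapsto(\Psi(\mathbf u^\beta f))_\beta$ on $T_{\kappa-w}$. It is injective: if every component vanishes, then $\Psi(\mathcal Ff)=0$, which forces $f=0$. A component vanishes unless $\kappa$ divides $|\beta|=\sum\beta_i$, and exactly $\kappa^{r-1}$ vectors $\beta$ have this property. Each of those components lies in $T^*$ and has weight $1+|\beta|/\kappa-w\le j_0$. Therefore
$$\dim T_{\kappa-w}\le\kappa^{r-1}\dim M^{[r-1]}_{j_0}. \tag{4}$$

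It remains to bound the left side from below. Choose a basis $f_1,\dots,f_D\in S_0$ of $\mathcal F_0$ over $k(\mathbf x)$, and $e\ge 0$ such that every $a_0^ef_l$ lies in $T$. The elements
$$a_0^ef_l\,t^{-c}\,\mathbf a^\beta,\qquad 1\le l\le D,\quad 0\le c<w_0,\quad \beta\in\mathbb Z_{\ge0}^r,$$
lie in $T$ and are independent over $k$. Given $l$ and $\beta_1,\dots,\beta_{r-1}$ with $\sum_{i\ge1}\beta_iw_i\le j-ew_0$, exactly one pair $(c,\beta_0)$ produces weight $j$. The number of such $(\beta_1,\dots,\beta_{r-1})$ is at least the volume of the corresponding simplex. So for $j\ge ew_0$,
$$\dim T_j\ge\frac{D\,(j-ew_0)^{r-1}}{(r-1)!\,w_1\cdots w_{r-1}}.$$
Substitute this in (4) and let $\kappa\to\infty$. □

**Lemma 3.4.** $\displaystyle \ell(G_0)\ge\frac{N}{(r-1)!\;w_1\prod_{i=2}^{r-1}(w_i+2r)}.$

*Proof.* For $i\ge2$, reduction modulo $a_i$ maps $M^{[i]}_j$ into $M^{[i-1]}_j$. An element of the kernel has the form $a_ig$, with $g\in S^{[i]}$ of weight $j-w_i$. The characteristic polynomial of $a_0^qg^{q-1}$ has coefficients in $A_i[1/a_0]$. It also has coefficients in $A_i[1/a_i]$, because $a_i^{q-1}a_0^qg^{q-1}$ is integral over $A_i$. So its coefficients lie in $A_i$, and $g\in M^{[i]}_{j-w_i}$. Repeating this step and using (3), we find
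$$\dim M^{[i]}_{j_0}\le\sum_{l\ge0}\dim M^{[i-1]}_{j_0-lw_i}\le\Big(1+\frac{2r}{w_i}\Big)\dim M^{[i-1]}_{j_0}. \tag{5}$$

By (2), an element of $M^{[1]}_{j_0}$ is $t^{-j_0}$ times a tuple of $D/N$ elements of $F$. Let $f$ be a nonzero entry of this tuple. Take a homogeneous integral equation and set $t=1$. This shows that $x^qf^{q-1}$ is a root of a polynomial
$$Z^d+C_1(x,1-x)Z^{d-1}+\dots+C_d(x,1-x),$$
where $C_l\in k[a_0,a_1]$ has weight $l(q-1)(j_0+\gamma)\le2rl(q-1)$. Since $w_0>w_1$, the degree of $C_l(x,1-x)$ is at most $2rl(q-1)/w_1$. Consequently,
$$(x^qf^{q-1})\ge-\frac{2r(q-1)}{w_1}(x)_\infty,$$
which means that $f\in\mathcal L(G_0)$. Hence $\dim M^{[1]}_{j_0}\le(D/N)\,\ell(G_0)$. Combine this with (5) and Lemma 3.3. □

*Proof of Theorem 3.1.* The divisor $G$ is supported on the zeros and poles of $x$, and $\deg G\le(2r+1)N/w_1$. Since $H\ge0$, we have $\ell(G)\ge\ell(G_0)$. Also $w_i+2r\le(r+1)Q/q^i$, because $Q/q^i\ge2$. The dimension bound now follows from Lemma 3.4.

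Apply Lemma 3.2 with $K=\bar k((x))$. It gives $N\ge(q-1)b^s/s$, which tends to infinity with $s$. It also embeds $E$ in $\Omega=\bar k((\pi))$, where $\pi=1/y$.

It remains to prove the spanning property. The coefficient of $Y^e$ in $L_{\mathbf a}$ has weight $e-1$. So for each nonzero root $\lambda$ of $L$, the degree argument of Lemma 3.4 gives $(1/\lambda)\ge-(x)_\infty/w_1$ in $E$. Hence $\mathcal L(H)$ contains $1$ and all the functions
$$\xi_\lambda=\operatorname{Tr}_{E/F}(1/\lambda)=\sum_{j=0}^{s-1}\frac1{\varphi^{\circ j}(\lambda)}.$$
Let $\beta\in\mathcal B$ have residue $\bar\beta\in\bar k$. By Lemma 3.2, the terms of $\xi_{y+\beta}$ with $j\ge1$ are divisible by $\pi^b$. Therefore
$$\xi_{y+\beta}\equiv\frac{\pi}{1+\bar\beta\pi}\pmod{\pi^b}.$$
Choose $b-1$ distinct elements $\beta\in\mathcal B$. By the Vandermonde determinant, the corresponding functions together with $1$ form a basis of $\bar k[[\pi]]/(\pi^b)$. They are thus independent over $\Omega^b$, and so they form a basis of $F$ over $F^b$. Multiplying them by a nonzero element of $\mathcal L(G_0)$ gives such a basis inside $\mathcal L(G)$. □

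## 4 Compressed sensing matrices

*Proof of Theorem 1.2.* For the upper bounds, let $q$ be the least power of $p$ with $q\ge2Q^\alpha+1$. Then $\mu\le(q-1)/(2Q)$ and $Q/q\le1/\mu$. Also $q\le3pQ^\alpha<Q$ for large $Q$. So Theorem 2.3 applies to $R_Q(\mu)$, and Theorem 2.4 applies to every $\mu$-classical divisor of degree at most $\mu N$. The factor with index $i$ in either bound is $\min\{1,q^i/Q\}$. It is at most $(3p)^iQ^{i\alpha-1}$ for $i<1/\alpha$, and at most $1$ otherwise. This gives both upper bounds.

For the lower bounds, let $r_0=\lceil2/\alpha\rceil$, and let $q$ be the largest power of $p$ with $q\le Q^\alpha/(4r_0+2)$. Then $q\ge\varepsilon Q^\alpha$, where $\varepsilon=1/(p(4r_0+2))$. For large $Q$ we have $q\ge Q^{\alpha/2}$, and hence $r\le r_0$. It follows that
$$\frac{2r+1}{Q/q-1}\le\frac{(4r_0+2)q}{Q}\le\mu\qquad\text{and}\qquad \frac1\mu\le\frac Qq .$$
So the divisors of Theorem 3.1 are $\mu$-classical and have degree at most $\mu N$. Since $\prod_{i<r}q^i/Q\ge\varepsilon^{r_0^2}Q^{-\psi(\alpha)}$, we obtain $R_Q(\mu)\ge R_Q^{\rm cl}(\mu)\ge c\,Q^{-\psi(\alpha)}$. □

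**Corollary 4.1.** *Fix $p$ and $0<\alpha<1$, and let $Q$ be a sufficiently large power of $p$. Consider the $m\times n$ matrices of triples over $\mathbb F_Q$ with designed coherence at most $\mu=Q^{\alpha-1}$, as $m\to\infty$. The following hold with constants depending only on $p$ and $\alpha$.*

1. *If $1/3\le\alpha\le1/2$, the least limiting value of $m/\log_Q n$ has order $\mu^{-3}$.*
2. *For every $\alpha$, that value is at least a constant multiple of $Q^{\log_2(1/\alpha)}$.*
3. *For every $\alpha$, the least limiting value among $\mu$-classical divisors has order $Q^{1+\psi(\alpha)}$.*

*Proof.* We have $m/\log_Qn=QN/\ell(G)$, so the third statement is part of Theorem 1.2. For the first, $\psi(\alpha)=\psi_2(\alpha)=2-3\alpha$ in the stated range. For the second, write $J=\lceil\log_2(1/\alpha)\rceil=\log_2(1/\alpha)+\delta$ with $0\le\delta<1$. Since $2^\delta\le1+\delta$,
$$\psi_2(\alpha)=J-(2^J-1)\alpha\ \ge\ J-2^\delta\ \ge\ \log_2(1/\alpha)-1. \qquad □$$

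**Remark 4.2.** The usual Riemann-Roch estimate gives $m=O(\mu^{-3}\log_Qn)$ over square fields of size about $\mu^{-2}$. In fixed characteristic, the first part of Corollary 4.1 shows that a field of size about $\mu^{-3/2}$ does equally well, up to a constant factor. This cannot continue indefinitely. If $\alpha<1/4$, meaning that $Q=\mu^{-\tau}$ with $\tau<4/3$, then $\psi_2(\alpha)>2-3\alpha$ and the order $\mu^{-3}$ is unattainable.

**Example 4.3.** Let $Q=q^r$ with $r\ge3$ fixed and $q\to\infty$. The norm-trace function field of [9] has $N=q^{2r-1}$, and the pole orders at $P_\infty$ are generated by $q^{r-1}$ and $(q^r-1)/(q-1)$. For fixed $\eta>0$, the divisor $G=\lfloor\eta q^r\rfloor P_\infty$ therefore has $\ell(G)\sim\eta^2q^2/2$. Its designed coherence is at most $\eta q^{1-r}$, and its rate has order $q^{3-2r}$.

Take $r=3$ and $\eta=8$. Theorem 3.1 gives arbitrarily large matrices over the same field $\mathbb F_{q^3}$, with designed coherence at most $7/(q^2-1)\le8/q^2$ and rate at least $q^{-3}/8$. So the norm-trace rate persists, up to a constant factor, at unbounded size.

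Now take $r\ge5$ and $\eta=1/3$. Theorem 2.3 gives
$$R_Q(q^{1-r}/3)\le q^{-(r-1)-(r-2)-(r-4)}=q^{7-3r}.$$
At this designed coherence, every unbounded family over $\mathbb F_{q^r}$ loses a factor of order at least $q^{r-4}$ in rate against the norm-trace function field.

**Example 4.4.** Let $p$ be fixed. For $\mu=Q^{-3/5}$, Theorem 1.2 shows that $R_Q(\mu)$ has order $Q^{-4/5}$. The argument of [2] gives only $O(Q^{-7/10})$, and the Riemann-Roch estimate gives no positive lower bound. For $\mu=Q^{-7/8}$, the upper bound improves from $O(Q^{-5/4})$ to $O(Q^{-17/8})$, and $R_Q^{\rm cl}(\mu)$ has order $Q^{-7/2}$.

## 5 Conclusion

In fixed characteristic, we have determined the order of the number of measurements needed by large function field matrices of designed coherence $Q^{\alpha-1}$. The result covers all divisors when $\alpha\ge1/3$, and $\mu$-classical divisors for every $\alpha$. Equivalently, it gives the best rate of long algebraic geometry codes with designed relative distance $1-Q^{\alpha-1}$ in those cases.

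For $\alpha<1/3$ and unrestricted divisors, we have not closed the gap between $\psi_2(\alpha)$ and $\psi(\alpha)$. Any family with a better exponent than that of Theorem 3.1 must use divisors that are not $\mu$-classical. Our arguments require a power of $p$ strictly between $1$ and $Q$, so they give nothing over prime fields. Finally, the bounds concern designed coherence, which is the quantity compared in [9]. The true coherence of a particular matrix may be smaller.
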